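# Offline versus Sequential Data in Decision-Dependent Distributionally Robust Optimization: Optimal Exponents for Random Affine Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples are needed to build Wasserstein balls of radius $r$ that contain a bounded $k$-dimensional decision-dependent distribution at every decision in a $d$-dimensional cube. For $k\ge3$, the interpolation method of Qu, Jia and You needs about $r^{-(d+k)}$ offline samples. We show that no offline method improves this exponent, even if every individual response is exactly affine in the decision. If decisions can be chosen sequentially, the optimal exponent for random affine responses falls to
$$\max\Big\{k,\ d+\frac k2,\ \frac{4d+2k}{d+2}\Big\}$$
for all $d,k\ge1$, and $O(\log(1/r))$ batches suffice. For responses of Hölder smoothness $s\ge1$ and $k\ge4$, the offline exponent is again $d+k$, and the sequential exponent is $\max\{k+d/s,\ d+k/2\}$. These sample complexities are tight up to logarithmic factors. We also prove lower bounds on the optimality gap of every algorithm, for worst-case objectives that are Lipschitz in the uncertain parameter.

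## I. Introduction

Distributionally robust optimization (DRO) protects a decision against all distributions in an ambiguity set. When the set is a Wasserstein ball containing the true distribution, its radius controls the quality of the resulting certificate [2]. The smallest radius that the data can justify is therefore a basic quantity. It is harder to determine when the distribution depends on the decision, since each sample then describes only the decision at which it was collected.

### A. Learning a Decision-Dependent Distribution

Consider the problem
$$\min_{x\in\mathcal X}\ \mathbb E_{Q(x)}[h(x,\xi)],\tag{DDO}$$
where $x\in\mathbb R^d$, $\xi\in\mathbb R^k$, and the map $Q$ is unknown. Qu, Jia and You [1] assume that $Q$ is Lipschitz in the Wasserstein metric. Their decision-dependent DRO (DD-DRO) method interpolates empirical distributions from an offline dataset and places a ball around the interpolant. For $k\ge3$, a grid of $r^{-d}$ decisions with about $r^{-k}$ samples each gives a radius of order $r$ that is valid at all decisions.

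The exponent $d+k$ also appears under integrated Wasserstein loss with independent covariates. For $k\ge3$, [3] proves the upper bound and [4] proves a matching lower bound. Smooth densities and manifold supports are treated in [5]. Sequential sampling does not improve the rates of Hölder regression [6], and [7] studies the design of deployments in a model with finitely many agent actions.

This suggests the question we study: *can the product of $r^{-d}$ decisions and $r^{-k}$ samples be avoided when individual responses are simple?*

### B. Random Response Curves

In pricing, each customer or each day has its own demand curve, and the seller observes one point on it. The simplest such model is $\xi=A+Bx$, where $(A,B)$ has an arbitrary unknown distribution with bounded support. Work on this random coefficient model [8]–[10] estimates the law of $(A,B)$ from independent covariates. Our target is instead $Q(x)$, uniformly in $x$.

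The model is rigid. All moments of $Q(x)$ are polynomials in $x$, so $Q$ cannot be changed near one decision without being changed almost everywhere. Lower bounds that perturb disjoint cells independently, as in [4], therefore do not apply.

### C. Contributions

- We show that affine responses require $r^{-(d+k)}$ samples under every offline design, including randomized designs.
- We determine the optimal sequential exponent for affine responses in all dimensions. It is smaller than $d+k$ unless $d=k=1$. For $k\ge\max\{2d,4\}$ it equals $k$, the exponent for learning a single distribution.
- For $k\ge4$, we determine both exponents at every Hölder smoothness $s\ge1$. Smoothness alone does not improve on [1], and neither does sequential sampling alone. Together they do.
- We show that the exponents for affine responses also govern the optimality gap for worst-case Lipschitz objectives. This holds offline in all dimensions, and sequentially when $d\ge2$ or $k\ge4$.

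To our knowledge, the affine lower bounds and the sequential rates are new. Several tools are borrowed. The algorithm combines exponentiated gradient updates for mixture weights [12], the idea of learning in $\chi^2$ before testing [13], and the elimination loop of collaborative learning [14]. Our multiscale inequality is a smooth version of the dyadic bound in [15]. The lower bounds use the classical mixture method [16] and the tomographic principle that fine oscillations are visible only from nearby directions [11].

## II. Overview: Models and Optimal Exponents

Let $\mathcal X=[0,1]^d$ and $\Xi=[0,1]^k$, both with the maximum norm $\|\cdot\|$. Let $d_W$ be the $L_1$-Wasserstein metric and $|\cdot|$ the Euclidean norm.

**Definition 1 (Response Models).** Let $\mathcal Z_{\rm aff}$ be the set of affine maps $\mathcal X\to\Xi$. For $s\ge1$, put $s_0=\lceil s\rceil-1$. Let $\mathcal Z_s$ be the set of 1-Lipschitz maps $\mathcal X\to\Xi$ whose partial derivatives up to order $s_0$ are bounded by 1, and whose derivatives of order $s_0$ are $(s-s_0)$-Hölder with constant 1. The classes $\mathcal Q_{\rm aff}$ and $\mathcal Q_s$ consist of the maps $Q(x)=\mathrm{Law}(Z(x))$, where $Z$ is a random element of $\mathcal Z_{\rm aff}$ or $\mathcal Z_s$, respectively.

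Affine maps $\mathcal X\to\Xi$ are 1-Lipschitz, so $\mathcal Q_{\rm aff}\subset\mathcal Q_s$. Every model satisfies $d_W(Q(x),Q(x'))\le\|x-x'\|$, which is Assumption 2 of [1].

A procedure chooses $x_1,\dots,x_N$ and observes $\xi_t\sim Q(x_t)$, each from a fresh curve. It is *offline* if all decisions are chosen, possibly at random, before any response is seen. It is *sequential* if $x_t$ may depend on the past.

Fix $\beta\in(0,1/4]$. A procedure *attains radius $r$* on a class $\mathcal Q$ if it outputs nominal distributions $\hat P(x)$ with
$$\mathbb P\big(d_W(\hat P(x),Q(x))\le r\ \ \forall x\in\mathcal X\big)\ge1-\beta\qquad\text{for all }Q\in\mathcal Q.\tag{1}$$
This is the coverage property of [1, Theorem 1]. If $h$ is $c_p$-Lipschitz in $\xi$, the proof of [1, Theorem 2] shows that DD-DRO has optimality gap at most $2c_pr$ on this event.

Throughout, $r$ is sufficiently small, constants depend only on $d,k,s,\beta$, and a tilde hides powers of $\log(1/r)$. Put
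$$\gamma=\max\Big\{k,\ d+\frac k2,\ \frac{4d+2k}{d+2}\Big\},\qquad \gamma_s=\max\Big\{k+\frac ds,\ d+\frac k2\Big\}.$$
The third term of $\gamma$ can be dropped if $d\ge2$ or $k\ge4$. Theorems 1 and 3 show that the least sample size attaining radius $r$ is as follows.

| Class | Offline | Sequential |
|---|---|---|
| $\mathcal Q_{\rm aff}$, all $d,k$ | $\tilde\Theta(r^{-(d+k)})$ | $\tilde\Theta(r^{-\gamma})$ |
| $\mathcal Q_s$, $s\ge1$, $k\ge4$ | $\tilde\Theta(r^{-(d+k)})$ | $\tilde\Theta(r^{-\gamma_s})$ |

The gap has a simple source. An affine model can hide $r^{-k}$ bits near any one of $r^{-d}$ decisions, and an offline design must be ready to learn them everywhere. A sequential design can fit one shared model and *test* it at each decision. For $k\ge4$, a test costs only about $r^{-k/2}$ samples.

## III. Sequential Construction of the Ambiguity Set

### A. Reduction to Finite Alphabets

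Let $\ell$ be a large integer, $\varepsilon=2^{-\ell}$ and $L=\ell+2$. Let $B_L$ be the density of a sum of $L$ independent uniform variables on $[0,1]$.

**Definition 2 (Random Rounding).** For $0\le j\le\ell$, let $I_j=\{1-L,\dots,2^j-1\}^k$ and $m_j=|I_j|\le(L2^j)^k$. Define
$$\phi_{j,i}(\xi)=\prod_{a=1}^kB_L(2^j\xi_a-i_a),\qquad K_j(i\mid\xi)=\frac12\Big(\phi_{j,i}(\xi)+\frac1{m_j}\Big).$$

For $\xi\in\Xi$, $K_j(\cdot\mid\xi)$ is a probability vector on $I_j$. Write $K_jP=\int K_j(\cdot\mid\xi)P(d\xi)$. A sample from $P$ can be converted into a sample from $K_jP$.

**Lemma 1.** For all sufficiently large $\ell$ and all $0\le j\le\ell$, the following hold.

(a) For distributions $P,P'$ on $\Xi$,
$$d_W(P,P')\le2L\varepsilon+2L\sum_{j=0}^\ell2^{-j}\|K_jP-K_jP'\|_1.$$

(b) $K_j(i\mid\xi)\le\exp(kL2^j\|\xi-\xi'\|)\,K_j(i\mid\xi')$.

(c) There is a set $G_j\subset\mathcal X$ with at most $(2k\ell2^j)^d$ points such that, for all $Q,Q'\in\mathcal Q_{\rm aff}$, the function $F=K_jQ-K_jQ'$ satisfies
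$$\sup_{x\in\mathcal X}\|F(x)\|_1\le\ell^d\max_{x\in G_j}\|F(x)\|_1+\varepsilon.$$

The proof is in the Appendix.

### B. Learning, Testing and Removing Decisions

The next lemma is the main step of the algorithm. Its learning cost does not grow with the number of decisions, apart from logarithms.

**Lemma 2.** Let $G$ be a set of $n$ decisions, and let $\mathcal N$ be a finite set with $\log|\mathcal N|\le H$, where $H\ge1$. For $x\in G$ and $z\in\mathcal N$, let $K_{x,z}$ be a known distribution on $m$ letters with entries at least $1/(2m)$. Sampling at $x$ returns a draw from an unknown distribution $p_x$.

Let $\eta\in(0,1]$ and $\alpha\in(0,1/4]$. Suppose that, for some unknown distribution $\pi$ on $\mathcal N$, the mixtures $\bar p_x=\sum_z\pi(z)K_{x,z}$ satisfy
$$|\bar p_x(i)-p_x(i)|\le\tfrac{\eta}{10}\,p_x(i)\qquad\text{for all }x,i.\tag{2}$$
Then a procedure with $O(\log(n/\alpha))$ batches and
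$$O\Big(\big(mH\eta^{-4}+n\sqrt m\,\eta^{-2}\big)\log^2(n/\alpha)\Big)$$
samples returns estimates with $\max_x\|\hat p_x-p_x\|_1\le\eta$, with probability at least $1-\alpha$.

*Proof.* Put $\kappa=\eta/10$ and $\chi^2(p\|q)=\sum_i(p_i-q_i)^2/q_i$. Recall that $\|p-q\|_1^2\le\chi^2(p\|q)$.

*Learning on a set $S\subseteq G$.* Let $\lambda=\kappa^2/(2m)$ and $N_0=\lceil2mH/\kappa^4\rceil$, and let $\pi_1$ be uniform on $\mathcal N$. For $t\le N_0$, draw $x_t$ uniformly from $S$, observe $y_t\sim p_{x_t}$, and set
$$q_x^t=\sum_z\pi_t(z)K_{x,z},\qquad f_t(z)=\frac{K_{x_t,z}(y_t)}{q^t_{x_t}(y_t)},\qquad\pi_{t+1}(z)\propto\pi_t(z)e^{\lambda f_t(z)}.$$
We have $0\le f_t\le2m$ and $\mathbb E_{\pi_t}f_t=1$. Since $e^v\le1+v+v^2$ on $[0,1]$, each normalizing constant is at most $\exp(\lambda+2m\lambda^2)$. The inequality $\pi_{N_0+1}(z)\le1$ then gives
$$\frac1{N_0}\sum_t(f_t(z)-1)\le\frac H{\lambda N_0}+2m\lambda\le2\kappa^2\qquad\text{for every }z.\tag{3}$$

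Condition on the past and on $x_t=x$. Abbreviate $p=p_x$, $\bar p=\bar p_x$, $q=q^t_x$ and $\chi^2=\chi^2(p\|q)$. The conditional mean of $\sum_z\pi(z)(f_t(z)-1)$ is
$$\sum_i\frac{p_i\bar p_i}{q_i}-1=\chi^2+\sum_i\frac{(p_i-q_i)(\bar p_i-p_i)}{q_i}\ge\chi^2-\kappa(\chi^2+\chi)\ge\frac{\chi^2}2-\kappa^2.$$
The first inequality uses (2) and $p_i\le|p_i-q_i|+q_i$. Let $q_x=N_0^{-1}\sum_tq^t_x$. By (3) and convexity of $\chi^2(p\|\cdot)$,
$$\mathbb E\,\frac1{|S|}\sum_{x\in S}\chi^2(p_x\|q_x)\le6\kappa^2=0.06\,\eta^2.\tag{4}$$

*Testing one decision.* We use the statistic of [13]. Fix $p$ and a known $q$ with entries at least $1/(2m)$. Take a Poisson number of fresh samples with mean $\nu=C\sqrt m/\eta^2$, and let $M_i$ be the counts. The statistic
$$D=\sum_i\frac{(M_i-\nu q_i)^2-M_i}{\nu^2q_i}$$
has mean $\chi^2=\chi^2(p\|q)$ and variance
$$\sum_i\Big(\frac{2p_i^2}{\nu^2q_i^2}+\frac{4p_i(p_i-q_i)^2}{\nu q_i^2}\Big)\le\frac{4m(1+\chi^2)}{\nu^2}+\frac{4\chi^2(1+\sqrt{2m}\,\chi)}\nu.$$
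This is $O(\max\{\chi,\eta\}^4/C)$. Accept if $D\le3\eta^2/4$. For large $C$, Chebyshev's inequality shows that the test accepts when $\chi^2\le\eta^2/2$ and rejects when $\chi^2\ge\eta^2$, each with error at most $1/20$. Capping the sample size at $\lceil20\nu\rceil$ adds error at most $1/20$.

Put $R=\lceil\log_2(2n/\alpha)\rceil$. A majority vote over $O(\log(n/\alpha))$ repetitions reduces the error to $\alpha/(2nR)$.

*Removing decisions.* Start with $S=G$ and run at most $R$ rounds. In each round, learn on $S$ and test every $q_x$, $x\in S$. If the test accepts, set $\hat p_x=q_x$ and remove $x$ from $S$. The sampling locations of a round depend only on $S$ and internal randomness, so a round is one batch.

By (4) and Markov's inequality, the expected fraction of $S$ that survives a round is at most $0.12+1/4<1/2$. Thus $S$ is empty after $R$ rounds, except with probability $n2^{-R}\le\alpha/2$. The probability of ever accepting an estimate with $\chi^2\ge\eta^2$ is at most $\alpha/2$. ∎

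### C. The Nominal Distribution

Let $\mathcal N$ be a net of $\mathcal Z_{\rm aff}$ or $\mathcal Z_s$, contained in that class, with mesh $\varepsilon/(20kL)$ in the uniform norm. We may take $H=O(\ell)$ in the affine case. In the Hölder case we may take $H=O((L/\varepsilon)^{d/s})$, because the unit Hölder ball has metric entropy $O(v^{-d/s})$ at mesh $v$ [17, Theorem 2.7.1].

In the affine case, use the sets $G_j$ of Lemma 1(c). In the Hölder case, let every $G_j$ be the uniform grid of mesh $\varepsilon$. Put $n_j=|G_j|$ and $\eta_j=2^j\varepsilon$.

At level $j$, we estimate $p_{j,x}=K_jQ(x)$ for all $x\in G_j$, to accuracy $\eta_j$ in $\|\cdot\|_1$ and with failure probability $\alpha=\beta/(\ell+1)$. There are two ways to do so.

- *Directly.* Empirical frequencies from $O((m_j+\log(n_j/\alpha))/\eta_j^2)$ samples at each point suffice, by the bounded differences inequality. This is offline.
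- *By Lemma 2,* with $K_{x,z}=K_j(\cdot\mid z(x))$. Let $\pi$ be the law of the net point nearest to $Z$. By Lemma 1(b), $\bar p_x(i)/p_{j,x}(i)$ lies in $[e^{-\eta_j/20},e^{\eta_j/20}]$, so (2) holds.

Given the estimates $\hat p_{j,x}$, choose any distribution $\hat\pi$ on $\mathcal N$ such that $\hat P(x)=\mathrm{Law}_{z\sim\hat\pi}(z(x))$ satisfies
$$\|K_j\hat P(x)-\hat p_{j,x}\|_1\le2\eta_j\qquad(0\le j\le\ell,\ x\in G_j).\tag{5}$$
If none exists, choose $\hat\pi$ arbitrarily.

**Remark 1.** Each $\hat P(x)$ has finite support, as in [1]. For affine responses and fixed $d,k$, (5) is a linear program of size polynomial in $1/\varepsilon$. We make no computational claim for $\mathcal Q_s$.

## IV. Theoretical Guarantees

### A. Coverage

**Theorem 1 (Upper Bounds).** For all $d,k\ge1$, radius $r$ is attainable on $\mathcal Q_{\rm aff}$ with $\tilde O(r^{-(d+k)})$ offline samples, or with $\tilde O(r^{-\gamma})$ sequential samples. For $k\ge4$ and $s\ge1$, it is attainable on $\mathcal Q_s$ with $\tilde O(r^{-(d+k)})$ offline samples, or with $\tilde O(r^{-\gamma_s})$ sequential samples. The sequential procedures use $O(\log(1/r))$ batches.

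*Proof.* With probability at least $1-\beta$, all levels are estimated to the required accuracy. Then $\pi$ is feasible in (5), and hence $\|K_j\hat P-K_jQ\|_1\le3\eta_j$ on $G_j$.

In the affine case, Lemma 1(c) and (a) give
$$\sup_xd_W(\hat P(x),Q(x))=O(\ell^{d+2}\varepsilon).$$
In the Hölder case, Lemma 1(a) gives this bound on the grid. It extends to $\mathcal X$ because both maps are 1-Lipschitz. So radius $r$ is attained for some $\varepsilon=\tilde\Theta(r)$. Running the levels in parallel takes $O(\ell)$ batches.

It remains to count samples. Write $2^j=\varepsilon^{-y}$ with $y\in[0,1]$, so that $\eta_j=\varepsilon^{1-y}$. For affine responses, the costs at level $j$ have the following exponents in $1/\varepsilon$:
$$\begin{aligned}
e_{\rm direct}&=y(d+k)+2(1-y),\\
e_{\rm learn}&=yk+4(1-y),\\
e_{\rm test}&=y(d+k/2)+2(1-y).
\end{aligned}$$
Since $e_{\rm direct}\le d+k$, the offline bound follows.

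The cheaper of the two methods has exponent at most $\max\{e_{\rm test},\min\{e_{\rm direct},e_{\rm learn}\}\}$. The inner minimum is piecewise linear with breakpoint $y=2/(d+2)$. Its values at $0$, at the breakpoint and at $1$ are $2$, $(4d+2k)/(d+2)$ and $k$. Also $e_{\rm test}\le\max\{2,d+k/2\}$ and $2\le(4d+2k)/(d+2)$. The total is therefore $\tilde O(\varepsilon^{-\gamma})$.

For Hölder responses, the three exponents are
$$d+yk+2(1-y),\qquad \frac ds+yk+4(1-y),\qquad d+\frac{yk}2+2(1-y).$$
When $k\ge4$, each is largest at $y=1$. This gives the stated bounds. ∎

### B. Affine Models with a Nearly Local Perturbation

Let $A$ be uniform on $[1/4,3/4]^k$. Independently, let $b\in\mathbb R^d$ have a smooth radial density supported in $\{|b|\le1/(16\sqrt d)\}$. The reference model $Q_0\in\mathcal Q_{\rm aff}$ is generated by
$$Z(x)=A+(b\cdot x)e_1.$$
We have $|b\cdot v|\le1/16$ whenever $\|v\|\le1$. Hence every $Q_0(x)$ has constant density $2^k$ on $D^+=[5/16,11/16]^k$. Write $\langle f,g\rangle=2^k\int_{\mathbb R^k}fg$, with norm $\|\cdot\|_2$.

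Fix a nonzero $\Psi\in C_c^\infty((0,1)^k)$, scaled so that $\psi=\partial_1^{d+1}\Psi$ satisfies $|\psi|\le1$ and $\|\nabla\psi\|_1\le1$ pointwise. For small $\delta>0$, place $m=\lfloor1/(4\delta)\rfloor^k$ disjoint open cubes of side $\delta$ in $[3/8,5/8]^k$, with lower corners $y_i$. For $v\in\mathbb R^m$, define
$$g_v(\xi)=\sum_iv_i\,\psi\big((\xi-y_i)/\delta\big).$$
Then $\int g_v=0$ and $\langle g_v,g_{v'}\rangle=\omega^2\,v\cdot v'/m$, where $\omega$ lies between two positive constants. For $\sigma\in\{\pm1\}^m$, we have $|g_\sigma|\le1$, and $\delta g_\sigma$ is 1-Lipschitz.

For $a\ge0$, define
$$\mathcal T_ag(\xi)=\mathbb E\,g(\xi-a\delta b_1e_1),\qquad w(a)=(1+a)^{-(d+1)}.$$
When $a=|x-u|/\delta$, we write these as $\mathcal T_{x,u}$ and $w_u(x)$.

**Lemma 3 (Localization).** For $x,u\in\mathcal X$, the function $\mathcal T_{x,u}g_v$ is supported in $D^+$, and
$$\mathbb E[g_v(Z(u))\mid Z(x)]=\mathcal T_{x,u}g_v(Z(x)).$$
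Moreover, there is a constant $C_1\ge1$ such that, for all $a\ge0$, $v\in\mathbb R^m$ and $\sigma\in\{\pm1\}^m$,
$$\|\mathcal T_ag_v\|_2+\|\partial_a\mathcal T_ag_v\|_2\le C_1w(a)\|g_v\|_2,\qquad\|\mathcal T_ag_\sigma\|_\infty\le C_1w(a).$$

*Proof.* Given $b$, $Z(u)$ is uniform on a cube containing the support of $g_v$. Also $Z(x)=Z(u)+(b\cdot(x-u))e_1$, and $b\cdot(x-u)$ has the law of $|x-u|b_1$. Therefore
$$\mathbb E[g_v(Z(u))f(Z(x))]=\langle\mathcal T_{x,u}g_v,f\rangle$$
for bounded $f$. The shift is at most $1/16$, so the support lies in $D^+$, where $Q_0(x)$ has density $2^k$. This proves the first claim.

Let $\rho$ be the density of $b_1$, which is smooth and compactly supported. Then
$$\mathcal T_ag_v=\int\rho(y)\,g_v(\cdot-a\delta ye_1)\,dy,\qquad\partial_a\mathcal T_ag_v=-\int y\rho(y)\,(\delta\partial_1g_v)(\cdot-a\delta ye_1)\,dy.$$
Define $\Phi_v$ like $g_v$, with $\Psi$ in place of $\psi$, so that $g_v=(\delta\partial_1)^{d+1}\Phi_v$. Integrating by parts $d+1$ times gives
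$$\mathcal T_ag_v=a^{-(d+1)}\int\rho^{(d+1)}(y)\,\Phi_v(\cdot-a\delta ye_1)\,dy.$$
The same formula holds for $\partial_a\mathcal T_ag_v$, with $-y\rho(y)$ and $\delta\partial_1\Phi_v$ in place of $\rho$ and $\Phi_v$.

The bumps have disjoint supports, so $\delta\partial_1g_v$, $\Phi_v$ and $\delta\partial_1\Phi_v$ have norms $O(\|g_v\|_2)$, and $\|\Phi_\sigma\|_\infty=O(1)$. Apply Minkowski's inequality to the original formulas when $a\le1$, and to the integrated ones when $a>1$. ∎

Let $U=\mathcal X\cap\Lambda\delta\mathbb Z^d$ and $n=|U|\asymp\delta^{-d}$. Since $w$ decays with exponent $d+1$, we can fix constants $\Lambda\ge1$ and $C_2$ such that, for all $u\in U$ and $x\in\mathcal X$,
$$C_1w(\Lambda/2)\le\frac14,\qquad C_1\sum_{u'\in U\setminus\{u\}}w_{u'}(u)\le\frac14,\qquad\sum_{u'\in U}w_{u'}(x)\le C_2.\tag{6}$$

For $V\subseteq U$, sign vectors $\sigma=(\sigma_u)_{u\in V}$ and an amplitude $\theta>0$, define
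$$\frac{dQ_\sigma(x)}{dQ_0(x)}=1+\theta\sum_{u\in V}\mathcal T_{x,u}g_{\sigma_u},\qquad F_\sigma(A,b)=\sum_{u\in V}g_{\sigma_u}(Z(u)).\tag{7}$$
If $\theta\sup|F_\sigma|\le1$, then $Q_\sigma\in\mathcal Q_{\rm aff}$. Indeed, by Lemma 3, it is obtained by reweighting the law of $(A,b)$ with the density $1+\theta F_\sigma$. This always applies when $V=\{u\}$ and $\theta=1/2$. We denote that model by $Q_{u,\sigma}$.

We need two information bounds. Let $\mathcal D$ be the transcript of a procedure, including its internal randomness, and let $\sigma$ be uniform. Suppose that all $Q_\sigma(x)$ are probability measures. The mutual information is at most the average KL divergence of the transcript law from its law under $Q_0$. The chain rule, the inequality $\mathrm{KL}\le\chi^2$ and Lemma 3 give
$$I(\sigma;\mathcal D)\le C\theta^2\sum_{t=1}^N\mathbb E\Big(\sum_{u\in V}w_u(x_t)\Big)^2.\tag{8}$$

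In the other direction, suppose that $\sigma$ consists of $p\ge23$ uniform signs. If an estimator gets at most $p/4$ of them wrong with probability at least $1/2$, then
$$I(\sigma;\mathcal D)\ge p/16-\log2\ge p/32.\tag{9}$$
This form of Fano's inequality follows from data processing, since an estimator independent of $\sigma$ succeeds with probability at most $e^{-p/8}$.

### C. Lower Bounds on the Optimality Gap

**Theorem 2 (Optimality Gap).** Let $d,k\ge1$. For every small $r$, there is a continuous objective $h$, 1-Lipschitz in $\xi$, with the following property. Suppose that a procedure knows $h$ and, for every $Q\in\mathcal Q_{\rm aff}$, returns an $r$-optimal solution of (DDO) with probability at least $3/4$. Then
$$N\ge c\,r^{-(d+k)}\ \text{ if it is offline},\qquad N\ge c\,r^{-\max\{k,\,d+k/2\}}\ \text{ if it is sequential}.$$

*Proof.* Take $\delta$ to be a constant multiple of $r$, large enough that $r\le\delta\omega^2/16$.

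*Step 1: the objective.* For $u\in U$ and $\tau\in\{\pm1\}^m$, choose continuous functions $\zeta_{u,\tau}:\mathcal X\to[0,1]$ with disjoint supports. Each attains the value 1 and is supported in $\{|x-u|\le\delta/(8C_1)\}$. Set
$$h(x,\xi)=-\delta\sum_{u,\tau}\zeta_{u,\tau}(x)\,g_\tau(\xi).$$
Under $Q_{u,\sigma}$, a decision $x$ in the support of $\zeta_{u',\tau}$ has expected cost
$$-\frac\delta2\,\zeta_{u',\tau}(x)\,\langle g_\tau,\mathcal T_{x,u}g_\sigma\rangle.$$
All other decisions have cost zero.

If $u'\ne u$, the inner product is at most $\omega^2/4$, by Lemma 3 and (6). If $u'=u$, it is within $\omega^2/8$ of $\omega^2\sigma\cdot\tau/m$, by the derivative bound in Lemma 3. The optimal cost is therefore at most $-7\delta\omega^2/16$, and an $r$-optimal decision has inner product at least $3\omega^2/4$. This forces $u'=u$ and $\sigma\cdot\tau\ge5m/8$.

The procedure thus produces labels $(\hat u,\hat\tau)$. Under $Q_{u,\sigma}$, with probability at least $3/4$, we have $\hat u=u$ and $\hat\tau$ differs from $\sigma$ in at most $m/4$ places.

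*Step 2: learning the signs.* By (8) and (9), for every $u$,
$$m\le C\sum_t\mathbb E\,w_u(x_t)\le CN.$$
This gives $N\ge cr^{-k}$. For an offline procedure, the law of the decisions does not depend on the model. By (6), some $u$ then satisfies $\sum_t\mathbb Ew_u(x_t)\le C_2N/n$. Hence $N\ge cnm\asymp r^{-(d+k)}$.

*Step 3: finding the location.* It remains to prove $N\ge cn\sqrt m$ for sequential procedures. Let $W=20C_2N/n$, and let $\mathbb P_0$ denote probability under $Q_0$. By (6) and Markov's inequality, the average over $u\in U$ of
$$\mathbb P_0\Big(\sum_tw_u(x_t)>W\Big)+\mathbb P_0(\hat u=u)$$
is at most $1/20+1/n\le1/10$. Fix a $u$ for which this quantity is at most $1/10$.

Abort the procedure just before any query that would push the running sum of $w_u(x_t)$ above $W$. The event "no abort and $\hat u\ne u$" has probability at least $9/10$ under $Q_0$, and at most $1/4$ under each $Q_{u,\sigma}$.

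The likelihood ratio of the stopped transcript is
$$\mathcal L_\sigma=\prod_t\Big(1+\tfrac12\mathcal T_{x_t,u}g_\sigma(\xi_t)\Big).$$
Its average $\bar{\mathcal L}$ over $\sigma$ satisfies $\mathbb E_0|\bar{\mathcal L}-1|\ge2(9/10-1/4)>1$. Therefore
$$\mathbb E_0\bar{\mathcal L}^2\ge2.\tag{10}$$

We now bound this second moment from above. For two sign vectors $\sigma,\sigma'$, put
$$X(a)=\langle\mathcal T_ag_\sigma,\mathcal T_ag_{\sigma'}\rangle,\qquad Y=\sup_{a\ge0}\frac{|X(a)|}{w(a)}.$$
Given the past and $x_t$, the $t$-th factor of $\mathcal L_\sigma\mathcal L_{\sigma'}$ has mean
$$1+\tfrac14X(|x_t-u|/\delta)\le\exp(Yw_u(x_t))$$
under $\mathbb P_0$. The running product divided by $\exp(Y\sum_tw_u(x_t))$ is thus a nonnegative supermartingale. The stopping rule gives $\mathbb E_0[\mathcal L_\sigma\mathcal L_{\sigma'}]\le e^{WY}$, however the decisions were chosen.

Since $X(a)\to0$ as $a\to\infty$ and $w$ is decreasing,
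$$Y\le\int_0^\infty\frac{|X'(a)|}{w(a)}\,da=\int_0^\infty|Y_a|\,\frac{da}{(1+a)^2},\qquad Y_a=(1+a)^{d+3}X'(a).$$
For fixed $\sigma'$, $Y_a$ is a linear form in $\sigma$. By Lemma 3, its value at any $v\in\mathbb R^m$ is bounded in absolute value by
$$C(1+a)^{d+3}w(a)^2\|g_v\|_2\|g_{\sigma'}\|_2\le C|v|/\sqrt m.$$
Its coefficient vector therefore has Euclidean norm at most $C/\sqrt m$.

Let $\sigma,\sigma'$ be independent and uniform, and put $\mu=CW/\sqrt m$. Then $\mathbb E(WY_a)^2\le\mu^2$ and $\mathbb Ee^{2W|Y_a|}\le2e^{2\mu^2}$. The measure $(1+a)^{-2}da$ has total mass 1. Jensen's inequality, the bound $e^y\le1+ye^y$ and the Cauchy–Schwarz inequality give
$$\mathbb E_0\bar{\mathcal L}^2\le\mathbb Ee^{WY}\le\sup_a\mathbb Ee^{W|Y_a|}\le1+\sqrt2\,\mu e^{\mu^2}.$$
With (10), this forces $\mu\ge1/2$. Hence $N\ge cn\sqrt m\asymp r^{-(d+k/2)}$. ∎

**Remark 2.** This objective depends on $r$ and varies rapidly in $x$, as Assumption 1 of [1] permits. Theorem 2 limits guarantees that hold for all objectives satisfying that assumption. Particular objectives can be much easier.

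### D. Lower Bounds on the Radius

**Theorem 3 (Lower Bounds).** Let $d,k\ge1$ and $s\ge1$.

(a) An offline procedure attaining radius $r$ on $\mathcal Q_{\rm aff}$ or $\mathcal Q_s$ needs $\Omega(r^{-(d+k)})$ samples.

(b) A sequential procedure attaining radius $r$ on $\mathcal Q_{\rm aff}$ needs $\tilde\Omega(r^{-\gamma})$ samples.

(c) A sequential procedure attaining radius $r$ on $\mathcal Q_s$ needs $\Omega(r^{-\gamma_s})$ samples.

*Proof.* Suppose that (1) holds and that $h$ is continuous and 1-Lipschitz in $\xi$. On the coverage event, minimizing $\mathbb E_{\hat P(x)}h(x,\xi)$ over a sufficiently fine fixed grid gives a $3r$-optimal decision. Since $\mathcal Q_{\rm aff}\subset\mathcal Q_s$, Theorem 2 yields (a), and the exponents $k$ and $d+k/2$ in (b) and (c). Two exponents remain.

*The exponent $(4d+2k)/(d+2)$.* We perturb all locations at once. In (7), take $V=U$ and
$$\theta=\frac{c_0}{\sqrt{n\log(1/\delta)}}.$$
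For small $\delta$, we have $\theta C_1C_2\le1$. Every $Q_\sigma(x)$ is then a probability measure, so (8) applies.

We check that most of these models are affine. For fixed $(A,b)$ and uniform $\sigma$, $F_\sigma(A,b)$ is a sum of $n$ independent centered variables bounded by 1. It is also $O(n/\delta)$-Lipschitz in $(A,b)$. Apply Hoeffding's inequality on a net with $\delta^{-O(1)}$ points. For a small constant $c_0$, it gives $\theta\sup|F_\sigma|\le1$, and hence $Q_\sigma\in\mathcal Q_{\rm aff}$, with probability at least $9/10$.

Suppose that $\sigma$ and $\sigma'$ differ in more than $nm/4$ places. Put $\Delta_u=g_{\sigma_u}-g_{\sigma'_u}$, and choose $u$ maximizing $\|\Delta_u\|_2$. Then $\|\Delta_u\|_2\ge\omega$. Integrating the 1-Lipschitz function $\delta\Delta_u/2$ and using (6), we get
$$d_W(Q_\sigma(u),Q_{\sigma'}(u))\ge\frac{\theta\delta}2\sum_{u'\in U}\langle\Delta_u,\mathcal T_{u,u'}\Delta_{u'}\rangle\ge\frac38\,\theta\delta\omega^2.$$

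Take $\delta=(r\log(1/r))^{2/(d+2)}$, so that the right side exceeds $2r$. Let $\hat\sigma$ minimize $\max_{u\in U}d_W(\hat P(u),Q_{\hat\sigma}(u))$. It has at most $nm/4$ wrong signs with probability at least $\frac9{10}\cdot\frac34>\frac12$. Now (6), (8) and (9) give $nm\le C\theta^2N$. Hence
$$N\ge cn^2m\asymp\big(r\log(1/r)\big)^{-(4d+2k)/(d+2)}.$$

*The exponent $k+d/s$.* Choose $m\asymp\delta^{-k}$ points $y_i\in[1/4,3/4]^k$ that are $\delta$-separated. Choose $n'\asymp\delta^{-d/s}$ disjoint cubes of side $\delta^{1/s}$ in $\mathcal X$, with centers $u_l$. Let $\varphi_l$ be rescaled copies of a fixed smooth bump supported inside these cubes, with $0\le\varphi_l\le1=\varphi_l(u_l)$. For $\sigma\in\{\pm1\}^{m\times n'}$, define
$$z_i^\sigma(x)=y_i+c_0\delta\sum_l\sigma_{il}\varphi_l(x)\,e_1.$$
These curves belong to $\mathcal Z_s$ for a sufficiently small constant $c_0\le1/4$. Let $Q^\sigma$ be generated by choosing $i$ uniformly.

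If $\sigma_{il}\ne\sigma'_{il}$, the atom $z_i^\sigma(u_l)$ is at distance at least $2c_0\delta$ from the support of $Q^{\sigma'}(u_l)$. So if more than $mn'/4$ signs differ, the models are more than $c_0\delta/2$ apart at some $u_l$. Take $\delta=4r/c_0$ and decode as above. Then (9) gives $I(\sigma;\mathcal D)\ge mn'/32$.

On the other hand, the index $i$ of each sample is independent of $\sigma$ and the past. Given $i$ and the decision, the response has at most two possible values. Thus $I(\sigma;\mathcal D)\le N\log2$, and $N\ge cr^{-(k+d/s)}$. ∎

## V. Case Study: Dynamic Pricing

In the pricing problem of [1], a seller sets $T$ prices and observes $T$ demands. After rescaling, this is our setting with $d=k=T$. We impose no monotonicity on demand.

For random linear demand and $T\ge2$, the optimal sample sizes are
$$\tilde\Theta(r^{-2T})\ \text{ offline},\qquad\tilde\Theta(r^{-3T/2})\ \text{ sequentially}.$$
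At the horizon $T=3$ used in [1], the best radius improves from $N^{-1/6}$ to $N^{-2/9}$, up to logarithms.

For $T\ge4$ and demand curves of smoothness $s$, the sequential exponent is $T\max\{1+1/s,\,3/2\}$. It decreases until $s=2$ and is constant afterwards. Curves with Lipschitz gradients therefore have the same exponent as linear curves. The offline exponent is $2T$ at every smoothness.

These rates concern ambiguity sets, which certify all Lipschitz objectives at once, including revenue under capacity limits. With linear demand, the single objective $x^{\mathsf T}\xi$ depends only on the mean coefficients and can be estimated at the parametric rate.

## VI. Conclusion

The exponent $d+k$ of interpolation-based DD-DRO cannot be improved with offline data, even when all responses are affine. Sequential data can exploit the fact that one population generates the responses at every decision. We determined the resulting exponent for affine curves in all dimensions, and for Hölder curves when $k\ge4$.

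We have not determined the Hölder exponents for $k\le3$, the exact logarithmic factors, or the least number of batches needed.

## Appendix: Proof of Lemma 1

We use standard facts about cardinal B-splines [18, Chapter 4]. The function $B_L$ is of class $C^{L-2}$, is supported on $[0,L]$, is symmetric about $L/2$, and takes values in $[0,1]$. Its integer translates sum to 1, and
$$B_L(t)=2^{1-L}\sum_{l=0}^L\binom LlB_L(2t-l),\tag{11}$$
$$B_L'(t)=B_{L-1}(t)-B_{L-1}(t-1),\tag{12}$$
$$(L-1)B_L(t)=tB_{L-1}(t)+(L-t)B_{L-1}(t-1).\tag{13}$$

*(a)* Let $f$ be 1-Lipschitz on $\mathbb R^k$ with $f(0)=0$, and put $f_j=\sum_{i\in\mathbb Z^k}f(2^{-j}i)\phi_{j,i}$. On $\Xi$, only indices in $I_j$ contribute. The support property gives $|f-f_\ell|\le L\varepsilon$.

Use (11) to expand $f_{j-1}$ in the functions $\phi_{j,i}$. The even binomial coefficients sum to $2^{L-1}$, and so do the odd ones. Hence the coefficient of $\phi_{j,i}$ is a convex combination of the values $f(2^{-j}(i-l))$, $l\in\{0,\dots,L\}^k$.

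It follows that the coefficients of $f_j-f_{j-1}$ are bounded by $L2^{-j}$. Those of $f_0$ on $I_0$ are bounded by $L$. Moreover,
$$\sum_{i\in I_j}\Big|\int\phi_{j,i}\,d(P-P')\Big|=2\|K_jP-K_jP'\|_1.$$
Summing over levels and applying Kantorovich–Rubinstein duality proves (a).

*(b)* On $[1,L-1]$, (12) and (13) give $|B_L'|\le(L-1)B_L$. On $[0,1]$, we have $B_L'(t)=t^\ell/\ell!$, and the interval $[L-1,L]$ is symmetric. Thus $|B_L'|\le LB_L+1/\ell!$ everywhere.

For large $\ell$, we have $\ell!\ge(L2^\ell)^k\ge m_j$. Each partial derivative of $\phi_{j,i}$ is therefore bounded in absolute value by $L2^j(\phi_{j,i}+1/m_j)$. So $\log K_j(i\mid\cdot)$ is $kL2^j$-Lipschitz.

*(c)* Iterating (12) gives $\sum_i|B_L^{(l)}(t-i)|\le2^l$ for $l\le\ell$. Every slope of a map in $\mathcal Z_{\rm aff}$ has absolute value at most 1. By the chain rule, for each coordinate $x_a$,
$$\|\partial_{x_a}^\ell F(x)\|_1\le(2k2^j)^\ell.$$

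Divide $[0,1]$ into $2k2^j$ equal intervals and place $\ell$ Chebyshev nodes in each. Let $G_j$ be the $d$-fold product of this set of nodes. The Lebesgue constant of the nodes in one interval is at most $1+\frac2\pi\log\ell\le\ell$.

Apply the Lagrange remainder formula to $v\cdot F$ for each $v\in\{\pm1\}^{I_j}$. Along every coordinate line, it gives
$$\sup\|F\|_1\le\ell\max_{\rm nodes}\|F\|_1+1/\ell!.$$
Using this once per coordinate yields
$$\sup_{\mathcal X}\|F\|_1\le\ell^d\max_{G_j}\|F\|_1+d\,\ell^{d-1}/\ell!.$$
The last term is at most $2^{-\ell}=\varepsilon$ for large $\ell$. ∎
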